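# On the Approximate Input-Rank of Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-rank of a channel $W$ is the smallest number of inputs of a channel that is input-equivalent to $W$. If a discrete channel $W$ has input-rank $r\ge 2$, then $W^{\otimes n}$ has input-rank $r^n$. We ask how many inputs are needed when a fixed error $\epsilon$ in the similarity metric is tolerated. We show that the exponential growth rate of this number is $\log r$ for $0<\epsilon<\frac12$, and that it is the largest Wyner common information across $W$ for $\frac12<\epsilon<1$. Below $\frac12$ we obtain finer expansions. If the support of one extreme row of $W$ contains that of another, the logarithm of the number of inputs has a second term of order $\sqrt n\log n$, and we determine it up to $o(\sqrt n)$. For all other channels, we determine it up to $O(\log\log n)$. The value $\epsilon=\frac12$ is left open.

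## I. Introduction

Shannon [1] proposed to compare channels by asking whether one can simulate the other. Nasser [2] studied the case where only the input may be randomized. He showed that the equivalence class of a channel is then described by the convex hull of its rows. He called the number of vertices of this polytope the *input-rank*, and he introduced the *similarity metric* on the classes. The subspaces of bounded input-rank are the building blocks of the topologies in [2].

In this paper, we ask how far the memoryless extension $W^{\otimes n}$ lies from these subspaces. More precisely, we study the smallest input-rank $N(n,\epsilon)$ of a channel within similarity distance $\epsilon$ of $W^{\otimes n}$.

The question has an operational meaning. Suppose that a transmitter must be built before the decoder is known, and that it can only produce words from a fixed codebook. Once the decoder is revealed, messages are assigned to these words in the best possible way. How small can the codebook be if, for every decoder, the restriction may add at most $\delta$ to the probability of error? This is the version of our question in which the approximating channel is a restriction of $W^{\otimes n}$.

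Let $r\geq 2$ be the input-rank of $W$. We show that $\frac1n\log N(n,\epsilon)$ tends to $\log r$ for $0<\epsilon<\frac12$, and to the largest Wyner common information across $W$ for $\frac12<\epsilon<1$. Our main result concerns the first range. If the support of one extreme row contains that of another, as happens whenever $W$ has positive entries, then

$$\log N(n,\epsilon)=n\log r-t\log\frac{en}{t}+\kappa t+o(\sqrt n),\qquad t=2\sigma\sqrt n\,\Phi^{-1}\!\left(\tfrac12+\epsilon\right),$$

where $\sigma$ and $\kappa$ are single-letter constants. For these channels, the same formula with $\epsilon=\delta/2$ answers the codebook question for every $0<\delta<1$. For the remaining channels and $0<\epsilon<\frac12$, we show that $N(n,\epsilon)=r^n/n^k$ up to powers of $\log n$, with an explicit integer $k$.

Alphabet reduction has been studied with the aim of preserving mutual information or capacity [3], [4]. In channel resolvability [5], one output distribution is approximated from few input words, but these words may depend on the target. If one asks only that the new channel simulate $W^{\otimes n}$, and not conversely, one obtains channel synthesis without common randomness, or the approximate nonnegative rank. The rate of that problem is given by Wyner's common information [6]–[9], and Yu and Tan [10] proved the strong converse. Our result above $\frac12$ is a short reduction to this theory.

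Below $\frac12$, the closest arguments are the packing arguments used for commitment [11] and deterministic identification [12], [13]. They can be adapted to give the rate $\log r$, but do not determine the next terms. The number $t$ is an analogue of the number of pulses allowed in covert communication [14]–[17], and of the Fisher-information limit in steganography [18]. The divergence that appears in $\kappa$ is the resolvability cost familiar from [14]. To our knowledge, $N(n,\epsilon)$ has not been studied before. The main difficulty is that the rows of the approximating channel are arbitrary distributions on $\mathcal Y^n$.

Section II contains the preliminaries, and Section III defines the approximate input-rank. Channels with and without nested supports are treated in Sections IV and V respectively. The transition at $\frac12$ is established in Section VI. The longer proofs are in the appendices.

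## II. Preliminaries

### A. Notation

All alphabets are finite and logarithms are natural. We write $\Delta_{\mathcal X}$ for the set of distributions on $\mathcal X$, $\|P-Q\|_{TV}=\frac12\|P-Q\|_1$ for the total variation distance, $D$ for the relative entropy, and $\Phi$ for the standard normal distribution function. Distances between distributions are in total variation unless stated otherwise.

Let $W$ be a channel from $\mathcal X$ to $\mathcal Y$. Its *rows* are the distributions $W_a=W(\cdot|a)$, and $S_a$ is the support of $W_a$. For a word $x\in\mathcal X^n$, we write $W_x=W_{x_1}\times\cdots\times W_{x_n}$, and $S_x$ for its support. The Hamming distance is denoted as $d$.

A word is *balanced* if each letter frequency is within $n^{-1/5}$ of $1/|\mathcal X|$. By Hoeffding's inequality, the fraction of unbalanced words is $O(e^{-2n^{3/5}})$. Implicit constants may depend on the channel and on the fixed error parameters.

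### B. Input-equivalence and the similarity metric

We recall the following from [2]. Let $\operatorname{co}(W)$ be the convex hull of the rows of $W$. A channel $V$ with the same output alphabet is *input-degraded* from $W$ if and only if $\operatorname{co}(V)\subset\operatorname{co}(W)$. It is *input-equivalent* to $W$ if and only if the two hulls are equal. The input-rank $\operatorname{irank}(W)$ is the number of extreme points of $\operatorname{co}(W)$.

The similarity distance $d^{(i)}(V,W)$ is the Hausdorff distance between $\operatorname{co}(V)$ and $\operatorname{co}(W)$. By convexity, $d^{(i)}(V,W)\le\epsilon$ if and only if every row of each channel is within $\epsilon$ of a mixture of rows of the other.

### C. Wyner's common information

For $P\in\Delta_{\mathcal X}$, let $(X,Y)$ have the distribution $(PW)(a,z)=P(a)W_a(z)$. Define

$$C_{\rm Wy}(P,W)=\min_{X-U-Y}I(XY;U),\qquad C_{\rm Wy}(W)=\sup_{P}C_{\rm Wy}(P,W).$$

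The minimum is over Markov chains, and it is attained with $|\mathcal U|\le|\mathcal X||\mathcal Y|$ [6].

**Theorem 1** (Yu and Tan [10, Theorem 2(iii)])**.** *Let $R<C_{\rm Wy}(P,W)$. For every $n$, let $Q_n$ be a uniform mixture of at most $e^{nR}$ distributions of the form $Q'\times Q''$, where $Q'\in\Delta_{\mathcal X^n}$ and $Q''\in\Delta_{\mathcal Y^n}$. Then $\|Q_n-(PW)^{n}\|_{TV}\to1$.*

### D. A sampling lemma

We need a version of the standard soft-covering lemma [5]–[7] in which one codebook serves many targets.

**Lemma 1.** *Let $B$ be a channel from $\mathcal U$ to $\mathcal Z$, let $\mathcal U_0\subset\mathcal U$, and let $\rho\in\Delta_{\mathcal U}$. Let $(T_x)_{x\in\mathcal S}$ be a non-empty finite family of distributions with $T_x\ll\rho$, and put $F_x=\sum_uT_x(u)B_u$. Let $L>0$ and $0<\eta<\frac16$. Assume that for every $x\in\mathcal S$, a pair $(U,Z)$ with distribution $T_x(u)B_u(z)$ satisfies*

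$$\mathbb P\left[U\in\mathcal U_0\ \text{ and }\ \frac{T_x(U)B_U(Z)}{\rho(U)F_x(Z)}\le L\right]\ge1-\eta. \tag{1}$$

*Then there exists $\mathcal C\subset\mathcal U_0$ with $|\mathcal C|\le\lceil L/\eta^2\rceil(1+\log_2|\mathcal S|)$ such that every $F_x$ is within $6\eta$ of a mixture of $\{B_u:u\in\mathcal C\}$.*

*Proof.* See Appendix A. ∎

## III. The approximate input-rank

**Definition 1.** The *$\epsilon$-input-rank* of $W^{\otimes n}$ is

$$N(n,\epsilon)=\min\left\{\operatorname{irank}(V):\ d^{(i)}(V,W^{\otimes n})\le\epsilon\right\},$$

where $V$ ranges over all channels with output alphabet $\mathcal Y^n$. We write $N_{\deg}(n,\epsilon)$ when $V$ must be input-degraded from $W^{\otimes n}$, and $N_{\rm code}(n,\epsilon)$ when $V$ must be the restriction of $W^{\otimes n}$ to a subset of $\mathcal X^n$.

Clearly $N\le N_{\deg}\le N_{\rm code}$. Deleting repeated and non-extreme rows of $W$ does not change $\operatorname{co}(W^{\otimes n})$. It therefore preserves $N$ and $N_{\deg}$, and it cannot decrease $N_{\rm code}$. Since our lower bound on $N_{\rm code}$ goes through $N_{\deg}$, there is no loss in making the following assumption for the rest of the paper:

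*The rows of $W$ are distinct extreme points of $\operatorname{co}(W)$, and $|\mathcal X|=r\ge2$.*

If $W_x=\sum_c\pi(c)W_c$, then taking marginals shows that $\pi$ is concentrated on $x$. Hence $N(n,0)=r^n$.

For a message distribution $p$ and a randomized decoder $\mathcal D$, let $P_c(p,V,\mathcal D)$ be the probability of correct decoding over $V$ under the best encoder. The following is a quantitative form of [2, Theorem 2], in the spirit of Le Cam [19].

**Proposition 1.** *If $V$ and $V'$ have the same output alphabet, then*

$$d^{(i)}(V,V')=\sup_{p,\mathcal D}\left|P_c(p,V,\mathcal D)-P_c(p,V',\mathcal D)\right|.$$

*Proof.* For a function $f$ from the output alphabet to $[0,1]$, let $h_V(f)=\max_{P\in\operatorname{co}(V)}\mathbb E_Pf$. We have $P_c(p,V,\mathcal D)=\sum_mp(m)h_V(\mathcal D(m|\cdot))$. Since $p$ may be a point mass, the supremum equals $\max_f|h_V(f)-h_{V'}(f)|$. By the minimax theorem, the distance from $P$ to $\operatorname{co}(V')$ is $\max_f(\mathbb E_Pf-h_{V'}(f))$. It remains to maximize over $P\in\operatorname{co}(V)$ and to exchange $V$ and $V'$. ∎

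Thus $N_{\rm code}(n,\delta)$ is the size of the smallest codebook that loses at most $\delta$ for every decoder and every message distribution.

**Lemma 2.** $N(n,\epsilon)\ge N_{\deg}(n,2\epsilon)$.

*Proof.* Take an optimal $V$ with $N(n,\epsilon)$ rows, and replace each row by a nearest point of $\operatorname{co}(W^{\otimes n})$. The new channel is input-degraded from $W^{\otimes n}$. It is within $\epsilon$ of $V$, hence within $2\epsilon$ of $W^{\otimes n}$. ∎

## IV. Channels with nested supports

Let $\mathcal A=\{(a,b):a\ne b,\ S_b\subset S_a\}$, where equal supports are allowed. We say that $W$ has *nested supports* if $\mathcal A\neq\emptyset$. We assume this throughout the section.

### A. The constants $\sigma$ and $\kappa$

Let $\mathcal H$ be the space of families $\xi=(\xi_a)_{a\in\mathcal X}$ such that $\xi_a:\mathcal Y\to\mathbb R$ vanishes outside $S_a$ and sums to zero. We endow it with the inner product

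$$\langle\xi,\xi'\rangle=r\sum_{a\in\mathcal X}\sum_{z\in S_a}\frac{\xi_a(z)\xi'_a(z)}{W_a(z)}.$$

For $\nu\in\Delta_{\mathcal A}$, extended by zero outside $\mathcal A$, define $\xi^\nu\in\mathcal H$ as

$$\xi^\nu_a=\sum_{b\neq a}\nu(a,b)(W_b-W_a).$$

No row is a mixture of the others, so $\xi^\nu\ne0$. Let $\xi^*$ be the unique point of smallest norm in the polytope $\{\xi^\nu:\nu\in\Delta_{\mathcal A}\}$, and let $\mathcal M=\{\nu\in\Delta_{\mathcal A}:\xi^\nu=\xi^*\}$.

**Definition 2.** We define

$$\sigma=\frac1{\|\xi^*\|},\qquad\kappa=\min_{\nu\in\mathcal M}\sum_{(a,b)\in\mathcal A}\nu(a,b)\Big(\log\big(r\nu(a,b)\big)+D(W_b\|W_a)\Big).$$

Let $\chi_a^2\in(0,\infty]$ be the minimum of $\chi^2(Q\|W_a)$ over the mixtures $Q$ of the other rows. If the first marginal $\omega$ of $\nu$ is fixed, the smallest value of $\|\xi^\nu\|^2$ is $r\sum_a\omega(a)^2\chi_a^2$. Minimizing over $\omega$ gives

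$$\sigma^2=\frac1r\sum_{a\in\mathcal X}\frac1{\chi_a^2}.$$

Define $g_a(z)=r\sigma^2\xi^*_a(z)/W_a(z)$ for $z\in S_a$, and let $g_a$ be a large constant outside $S_a$. Put $w(a,b)=\mathbb E_{W_b}g_a$. A direct computation shows that

$$w(a,a)=0,\qquad\frac1r\sum_a\mathbb E_{W_a}g_a^2=\sigma^2,\qquad\sum_{a,b}\nu(a,b)w(a,b)=\sigma^2\langle\xi^*,\xi^\nu\rangle\quad\forall\nu\in\Delta_{\mathcal A}. \tag{2}$$

The minimality of $\xi^*$ implies $\langle\xi^*,\xi^\nu\rangle\ge\|\xi^*\|^2$. We apply this to point masses $\nu$, and we choose the constant large enough, to get

$$w(a,b)\ge1\ \text{ if }(a,b)\in\mathcal A,\qquad w(a,b)\ge2\ \text{ if }a\ne b\text{ and }(a,b)\notin\mathcal A. \tag{3}$$

### B. A small input randomization and its inverse

Fix $\nu\in\mathcal M$ attaining $\kappa$. Let $G$ be the matrix with entries $G(a,b)=r\sigma^2\nu(a,b)$ for $a\ne b$ and with zero row sums. For small $u>0$, the matrix $T=I+uG$ is stochastic and invertible. Viewing $W$ as a matrix, define

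$$\overline W=TW,\qquad\widetilde W=T^{-1}W=\sum_{j\ge0}(-uG)^jW.$$

We have $(GW)_a=W_ag_a$. Moreover, $G^j(a,b)\ne0$ implies $S_b\subset S_a$. Therefore,

$$\overline W_a=W_a\big(1+ug_a+O(u^2)\big),\qquad\widetilde W_a=W_a\big(1-ug_a+O(u^2)\big). \tag{4}$$

The rows of $\widetilde W$ sum to one, so $\widetilde W$ is a channel when $u$ is small. The same input randomization $T$ turns $\widetilde W$ into $W$ and $W$ into $\overline W$.

### C. The expansion

Fix $0<\delta<1$, and define

$$s=2\Phi^{-1}\!\left(\frac{1+\delta}2\right),\qquad t=s\sigma\sqrt n,\qquad\Lambda=t\log\frac{en}t-\kappa t.$$

Note that $\delta=\Phi(s/2)-\Phi(-s/2)$ and $\Lambda=\frac t2\log n+O(\sqrt n)$.

**Proposition 2.** *Both $\log N_{\rm code}(n,\delta)$ and $\log N(n,\delta/2)$ are at most $n\log r-\Lambda+O(n^{2/5})$.*

*Proof.* Let $t'=(1-n^{-1/6})t$ and $u=t'/(n\sigma^2)$, so that $T(a,b)=\frac{t'}nr\nu(a,b)$ for $a\ne b$. Let $\mathcal U_0$ be the set of words whose letter frequencies are within $2n^{-1/5}$ of $1/r$.

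Let $x\in\mathcal U_0$, let $W'\in\{\overline W,\widetilde W\}$, and put $v=u^2\sigma^2n=(1-n^{-1/6})^2s^2$. Under either $W_x$ or $W'_x$, the variable $\log(W'_x/W_x)$ is a sum of $n$ independent terms of size $O(u)$. By (2) and (4), its mean is $-v/2$ under $W_x$ and $v/2$ under $W'_x$, and its variance is $v$ under both, all up to $O(n^{-1/5})$. The Berry–Esseen theorem gives

$$\|W'_x-W_x\|_{TV}=2\Phi(\sqrt v/2)-1+O(n^{-1/5})=\delta-\Omega(n^{-1/6}). \tag{5}$$

We apply Lemma 1 with $\mathcal U=\mathcal X^n$, with $\rho$ uniform, with $\mathcal S$ the set of balanced words, and with $T_x(c)=\prod_iT(x_i,c_i)$. The channel $B$ has an additional output bit:

$$B_c(0,y)=\tfrac12W_c(y),\qquad B_c(1,y)=\tfrac12\widetilde W_c(y).$$

Then $F_x(0,y)=\frac12\overline W_x(y)$ and $F_x(1,y)=\frac12W_x(y)$.

Fix a balanced $x$ and condition on the additional bit. The logarithm of the ratio in (1) is $n\log r+\sum_i\ell_i$, where the single-letter terms $\ell_i$ are independent. Let $x_i=a$. For either value of the bit, (4) implies the following:

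- If $U_i=a$, then $\ell_i=O(u)$, and its conditional mean is $-\sum_{b\ne a}T(a,b)+O(u^2)$.
- If $U_i=b\ne a$, then $\ell_i=O(\log n)$, and its conditional mean is $\log T(a,b)+D(W_b\|W_a)+O(u)$.

It follows that $\sum_i\ell_i$ has variance $O(\sqrt n\log^2n)$ and mean

$$t'\sum_{(a,b)\in\mathcal A}\nu(a,b)\left(\log\frac{t'r\nu(a,b)}n-1+D(W_b\|W_a)\right)+O(n^{3/10}\log n)=-\Lambda+O(n^{1/3}\log n).$$

Since $\mathbb E\,d(x,U)=O(\sqrt n)$, we also have $\mathbb P[U\notin\mathcal U_0]=O(n^{-3/10})$. By Chebyshev's inequality, (1) holds for large $n$ with $\eta=n^{-1/5}$ and $\log L=n\log r-\Lambda+n^{2/5}$.

We obtain $\mathcal C\subset\mathcal U_0$ with $\log|\mathcal C|\le n\log r-\Lambda+O(n^{2/5})$. For every balanced $x$, there exists $\lambda\in\Delta_{\mathcal C}$ such that

$$\Big\|\sum_c\lambda(c)W_c-\overline W_x\Big\|_{TV}\le12\eta,\qquad\Big\|\sum_c\lambda(c)\widetilde W_c-W_x\Big\|_{TV}\le12\eta. \tag{6}$$

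There are $o(L)$ unbalanced words. By (5) and (6), the codebook that consists of these words and $\mathcal C$ has error at most $\delta$ for large $n$. This proves the bound on $N_{\rm code}$.

Now let $V$ have the rows $V_c=\frac12(W_c+\widetilde W_c)$ for $c\in\mathcal C$, and the rows $W_x$ for unbalanced $x$. By (5), $V_c$ is within $\delta/2$ of $W_c$. For balanced $x$, (5) and (6) give

$$\Big\|\sum_c\lambda(c)V_c-W_x\Big\|_{TV}\le\tfrac12\|\overline W_x-W_x\|_{TV}+12\eta\le\frac\delta2$$

for large $n$. Hence $d^{(i)}(V,W^{\otimes n})\le\delta/2$. ∎

**Proposition 3.** $\log N_{\deg}(n,\delta)\ge n\log r-\Lambda-o(\sqrt n)$.

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let $W$ have nested supports, fix $0<\delta<1$, and let $t=2\sigma\sqrt n\,\Phi^{-1}\big(\frac{1+\delta}2\big)$. Each of $\log N(n,\delta/2)$, $\log N_{\deg}(n,\delta)$ and $\log N_{\rm code}(n,\delta)$ is equal to*

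$$n\log r-t\log\frac{en}t+\kappa t+o(\sqrt n).$$

*Proof.* By Definition 1 and Lemma 2, $N_{\deg}(n,\delta)$ is the smallest of the three numbers. The theorem follows from Propositions 2 and 3. ∎

For example, the binary symmetric channel with crossover probability $0<p<\frac12$ has

$$\sigma=\frac{\sqrt{p(1-p)}}{1-2p},\qquad\kappa=(1-2p)\log\frac{1-p}p.$$

Up to a factor $e^{o(\sqrt n)}$, the optimal codebook is $e^{\kappa t}$ times larger than an optimal covering code of radius $t$.

## V. Channels without nested supports

If $\mathcal A=\emptyset$, then

$$\theta:=\max_{a\ne b}W_b(S_a)<1.$$

Each changed input letter now reveals itself with probability at least $1-\theta$, and the saving becomes polynomial.

**Theorem 3.** *Assume that $W$ does not have nested supports, and fix $0<\epsilon<\frac12$. Let $k\ge0$ be the largest integer such that $\theta^k\ge1-\epsilon$, where $0^0=1$. Then*

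$$\log N(n,\epsilon)=n\log r-k\log n+O(\log\log n).$$

*Proof.* See Appendix C. ∎

The binary erasure channel with erasure probability $p<1$ belongs to this class, with $\theta=p$. Note that the threshold is $1-\epsilon$, and not the value $1-2\epsilon$ that Lemma 2 and Theorem 2 would suggest.

## VI. The transition at $\epsilon=1/2$

**Theorem 4.** *For every channel $W$ of input-rank $r\geq2$,*

$$\lim_{n\to\infty}\frac1n\log N(n,\epsilon)=\begin{cases}\log r&\text{if }0<\epsilon<\frac12,\\ C_{\rm Wy}(W)&\text{if }\frac12<\epsilon<1.\end{cases}$$

*Proof.* The first case follows from Theorems 2 and 3. Assume that $\frac12<\epsilon<1$.

Let $V_1,\ldots,V_N$ be the rows of an optimal channel, where $N=N(n,\epsilon)$. Choose weights $\lambda(j|x)$ such that $\sum_j\lambda(j|x)V_j$ is within $\epsilon$ of $W_x$. For every $P\in\Delta_{\mathcal X}$, the distribution $\sum_jP^n(x)\lambda(j|x)V_j(y)$ is within $\epsilon$ of $(PW)^n$. It is a mixture of at most $N$ products of a distribution on $\mathcal X^n$ and one on $\mathcal Y^n$. Rounding the mixture weights to multiples of $1/(nN)$ gives a uniform mixture of $nN$ such products, within $\epsilon+1/n$ of $(PW)^n$. Theorem 1 implies $\liminf\frac1n\log N\ge C_{\rm Wy}(P,W)$ for every $P$.

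For the upper bound, we start with the usual synthesis construction [7], [8]. Fix a type $P$ and an optimal $U$ for $C_{\rm Wy}(P,W)$. Apply Lemma 1 to the words $x$ of type $P$, with $T_x=\prod_iP_{U|X}(\cdot|x_i)$, $B=P_{Y|U}^{\otimes n}$, $\rho=P_U^n$, and no restriction on the codewords. Then $F_x=W_x$.

The logarithm of the ratio in (1) is the sum of the independent terms $\log P_{U|XY}(U_i|x_i,Y_i)-\log P_U(U_i)$. Its mean is $nC_{\rm Wy}(P,W)$. Since $p\log^2p\le1$ on $[0,1]$, its variance is at most $2n|\mathcal X||\mathcal Y|$. For large $n$, we may therefore take $\eta=n^{-1/4}$ and $\log L=nC_{\rm Wy}(W)+n^{2/3}$ for all types. The union over the types gives at most $e^{nC_{\rm Wy}(W)+o(n)}$ distributions $B_j$ such that every $W_x$ is within $6\eta$ of a mixture of them.

The $B_j$ may be far from $\operatorname{co}(W^{\otimes n})$. Fix any $Q\in\operatorname{co}(W^{\otimes n})$ and put $V_j=\frac12(B_j+Q)$. Each $V_j$ is within $\frac12$ of $Q$, and each $W_x$ is within $\frac12+3\eta$ of a mixture of the $V_j$. Hence $d^{(i)}(V,W^{\otimes n})\le\epsilon$ for large $n$. ∎

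**Corollary 1.** *The similarity distance from $W^{\otimes n}$ to the set of channels of input-rank at most $e^{nR}$ tends to $1$ if $0\le R<C_{\rm Wy}(W)$, tends to $\frac12$ if $C_{\rm Wy}(W)<R<\log r$, and is $0$ if $R\ge\log r$.*

The middle range can be arbitrarily long, because $C_{\rm Wy}(W)\le\log|\mathcal Y|$ whereas $r$ is unbounded when $|\mathcal Y|\ge3$. It is empty for a noiseless channel. The next proposition shows that it is never empty for the channels of Section IV.

**Proposition 4.** *If $W$ has nested supports, then $C_{\rm Wy}(W)<\log r$.*

*Proof.* If $\min_aP(a)<\frac1{2r}$, then $C_{\rm Wy}(P,W)\le H(P)$ is bounded away from $\log r$. Otherwise, generate $U$ from $X$ by $T$, and $Y$ from $U$ by $\widetilde W$, as in Section IV-B. Uniformly in such $P$, we have $H(U|X)=\Omega(u\log\frac1u)$ and

$$I(U;Y|X)=\sum_{a,b}P(a)T(a,b)D(\widetilde W_b\|W_a)=O(u).$$

Since $I(XY;U)\le\log r-H(U|X)+I(U;Y|X)$, it suffices to fix a small $u$. ∎

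## VII. Conclusion

We have not determined the growth rate of $N(n,\frac12)$. Taking the $B_j$ to be point masses in the last step of the proof of Theorem 4 shows that $N(n,\frac12)\le|\mathcal Y|^n$. At this value of $\epsilon$, exponentially small synthesis errors can no longer be ignored. Can the rate lie strictly between $C_{\rm Wy}(W)$ and $\log r$?

Two other questions remain open. What is the order of the remainder in Theorem 2? What replaces $n\log r$ when the input alphabet is infinite and $\operatorname{co}(W)$ is not a polytope?

## Appendix A. Proof of Lemma 1

Draw $U_1,\ldots,U_M$ independently from $\rho$, where $M=\lceil L/\eta^2\rceil$. Fix $x$, and define

$$\hat F=\frac1M\sum_{j:\,U_j\in\mathcal U_0}\frac{T_x(U_j)}{\rho(U_j)}B_{U_j}.$$

Let $\hat F'(z)$ be the part of $\hat F(z)$ that comes from the pairs $(U_j,z)$ satisfying the conditions in (1). Then $\mathbb E\|\hat F-\hat F'\|_1\le\eta$ and $\|F_x-\mathbb E\hat F'\|_1\le\eta$.

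The variable $\hat F'(z)$ is an average of $M$ independent variables with values in $[0,LF_x(z)]$ and mean at most $F_x(z)$. Its variance is therefore at most $\eta^2F_x(z)^2$. Summing the standard deviations over $z$, we get $\mathbb E\|\hat F-F_x\|_1\le3\eta$.

With probability at least $\frac12$, we have $\|\hat F-F_x\|_1\le6\eta<1$. In that case, normalizing $\hat F$ moves it by at most $6\eta$ in $\ell_1$, and yields a mixture within total variation distance $6\eta$ of $F_x$.

Repeat the drawing $1+\lfloor\log_2|\mathcal S|\rfloor$ times independently, and let $\mathcal C$ contain all the samples that lie in $\mathcal U_0$. Each $x$ fails with probability less than $1/|\mathcal S|$, so some outcome works for every $x$. ∎

## Appendix B. Proof of Proposition 3

Assume to the contrary that, for some $\gamma>0$ and infinitely many $n$,

$$N:=N_{\deg}(n,\delta)\le r^ne^{-\Lambda-\gamma\sqrt n}. \tag{7}$$

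All limits are taken along these $n$. Write the rows of an optimal channel as $Q_j=\sum_c\pi_j(c)W_c$ for $1\le j\le N$. Choose weights $\lambda(j|x)$ such that $\sum_j\lambda(j|x)Q_j$ is within $\delta$ of $W_x$. Let $(X,J,C,Y)$ have the distribution $r^{-n}\lambda(j|x)\pi_j(c)W_c(y)$, and let $Y^\circ$ be the output of $W^{\otimes n}$ on input $X$. Then

$$\|P_{XY}-P_{XY^\circ}\|_{TV}\le\delta. \tag{8}$$

Independently of these variables and of each other, draw words $C_{j,l}\sim\pi_j$ for $1\le j\le N$ and $1\le l\le n$. Let $\mathcal C$ be the set of these words.

Fix $l$. The distribution of $(X,J,C,C_{J,l})$ is bounded pointwise by $r^{-n}\pi_j(c)\pi_j(c')$. Hence, for any sets $E(c,c')\subset\mathcal X^n$,

$$\mathbb P[X\in E(C,C_{J,l})]\le Nr^{-n}\max_{c,c'}|E(c,c')|\le e^{-\frac t2\log n+O(\sqrt n)}\max_{c,c'}|E(c,c')|. \tag{9}$$

A Hamming ball of radius $\tau$ has size $\operatorname{vol}(\tau)\le(ern/\tau)^\tau$. Therefore, uniformly in $0\le\tau\le2t$,

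$$\log\operatorname{vol}(\tau)\le\frac\tau2\log n+O(\sqrt n). \tag{10}$$

Put $h=\sqrt n/\log n$ and $t_1=t+\gamma h$. We first show that a linear test already uses up the error allowed by (8). We then use $\mathcal C$ to improve this test.

### Step 1: The number of changed letters

By (9) and (10), there is a constant $K>0$ such that

$$\mathbb P[d(X,C)<t-Kh]\le e^{-\sqrt n}. \tag{11}$$

Let $w(x,c)=\sum_iw(x_i,c_i)$. By (3), $w(x,c)\ge d(x,c)$. Define

$$E_1=\Big\{(x,y):\sum_ig_{x_i}(y_i)\le\frac t2\Big\},\qquad\psi(\tau)=\Phi\left(\frac{t/2-\tau}{\sigma\sqrt n}\right).$$

By (2) and the Berry–Esseen theorem,

$$\mathbb P[(X,Y^\circ)\in E_1]=\Phi(s/2)+O(n^{-1/2}). \tag{12}$$

Given $(X,C)=(x,c)$ with $x$ balanced, the sum $\sum_ig_{x_i}(Y_i)$ has mean $w(x,c)$ and variance $n\sigma^2+O(n^{4/5}+d(x,c))$. Using the Berry–Esseen theorem when $w(x,c)\le n^{4/5}$, and Chebyshev's inequality otherwise, we obtain uniformly

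$$\mathbb P[(X,Y)\in E_1\mid X=x,C=c]=\psi(w(x,c))+O(n^{-1/5}). \tag{13}$$

Since $\psi(t)=\Phi(s/2)-\delta$, equations (8), (12) and (13) imply

$$\mathbb E\,\psi(w(X,C))\ge\psi(t)-O(n^{-1/5}).$$

The function $\psi$ is decreasing. By (11), the bounded variable $\psi(t-Kh)-\psi(w(X,C))$ is negative with probability at most $e^{-\sqrt n}$. Markov's inequality, applied to its positive part, gives for every $\tau>0$

$$\mathbb P[w(X,C)>t+\tau]\le\frac{\psi(t-Kh)-\psi(t)+O(n^{-1/5})}{\psi(t-Kh)-\psi(t+\tau)}.$$

The numerator is of order $1/\log n$. If $\tau$ is a fixed positive multiple of $\sqrt n$, the ratio tends to $0$. If $\tau=\gamma h$, it tends to $K/(K+\gamma)<1$. Together with (11), this shows that

$$\frac{d(X,C)}t\to1\ \text{ and }\ \frac{w(X,C)}t\to1\ \text{ in probability},\qquad\liminf\mathbb P[w(X,C)\le t_1]>0. \tag{14}$$

### Step 2: The proportions of the changes

For $a\ne b$, let $\nu_n(a,b)=\frac1t|\{i:X_i=a,\ C_i=b\}|$. We claim that the distance from $\nu_n$ to $\mathcal M$ tends to zero in probability.

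By (14), the sequence $(\nu_n)$ is tight. It suffices to show that every subsequential limit in distribution $\nu$ lies in $\mathcal M$ almost surely. By (14), $\sum\nu(a,b)=\sum\nu(a,b)w(a,b)=1$ almost surely. Now (3) gives $\nu\in\Delta_{\mathcal A}$, and (2) gives $\sigma^2\langle\xi^*,\xi^\nu\rangle=1$.

Consider the statistic $Z_n(x,y)\in\mathbb R^{\mathcal X\times\mathcal Y}$ defined as

$$Z_n(x,y)_a(z)=\frac1{\sqrt n}\sum_{i:\,x_i=a}\big(\mathbf 1\{y_i=z\}-W_a(z)\big).$$

The vector $Z_n(X,Y^\circ)$ lies in $\mathcal H$, and $\langle\xi,Z_n(X,Y^\circ)\rangle$ has mean zero and variance $\|\xi\|^2$ for every $\xi\in\mathcal H$. By the central limit theorem, it converges in distribution to a standard Gaussian vector $Z$ of $\mathcal H$.

Given $(X,C)$, the vector $Z_n(X,Y)$ is a sum of independent terms of size $O(n^{-1/2})$. The component $a$ of its mean is $s\sigma\sum_{b\neq a}\nu_n(a,b)(W_b-W_a)$. Its covariance tends in probability to that of $Z$, because $X$ is balanced with high probability and $d(X,C)/n\to0$. Taking conditional characteristic functions shows that, along the subsequence, $Z_n(X,Y)$ converges in distribution to $\Theta+Z$, where $\Theta=s\sigma\xi^\nu$ is independent of $Z$.

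Total variation does not increase under mappings, and it is lower semicontinuous under weak convergence. So (8) implies that the laws of $Z$ and $\Theta+Z$ are within $\delta$ of each other.

Let $\xi^\circ=\sigma\xi^*$, which is a unit vector. We have $\Theta=s\xi^\circ+\Theta'$ with $\Theta'\perp\xi^\circ$. The half-space $\{\langle\xi^\circ,\cdot\rangle\le s/2\}$ has probability $\Phi(s/2)$ under the first law and $\Phi(-s/2)$ under the second. The difference is $\delta$, so this half-space attains the total variation distance. The difference of the two densities is thus non-negative inside it and non-positive outside. Both densities are continuous, so they agree on its boundary.

On that boundary, the Gaussian factors in the direction $\xi^\circ$ are equal. It follows that $\Theta'+Z'$ and $Z'$ have the same law, where $Z'$ is the component of $Z$ orthogonal to $\xi^\circ$. Comparing second moments gives $\Theta'=0$ almost surely. Hence $\xi^\nu=\xi^*$, which proves the claim.

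### Step 3: Replacing $C$ by a word of $\mathcal C$

Let $C'$ be a word closest to $X$ among $C_{J,1},\ldots,C_{J,n}$. Given $(X,J)$, these words and $C$ are independent and identically distributed. Hence $d(X,C')\le d(X,C)$ with probability at least $1-\frac1{n+1}$.

Suppose that $d(c,c')=\ell$ and that $x$ is within distance $t_1$ of both $c$ and $c'$. The positions where $c$ and $c'$ differ contribute at least $\ell$ to $d(x,c)+d(x,c')$. Therefore, $x$ differs from $c$ in at most $t_1-\ell/2$ of the other positions. By (10), the number of such $x$ is at most

$$r^\ell\operatorname{vol}(t_1-\ell/2)\le\exp\left(\frac t2\log n-\frac\ell4\log n+O(\sqrt n)\right).$$

Put $\ell_0=\sqrt{n/\log n}$. By (9) and a union bound over $l$, the probability that $X$ is within $t_1$ of both $C$ and $C'$ while $d(C,C')>\ell_0$ is at most

$$n\exp\left(-\tfrac14\sqrt{n\log n}+O(\sqrt n)\right)\to0.$$

We conclude that, outside an event of vanishing probability,

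$$w(X,C)\le t_1\quad\Longrightarrow\quad d(X,C')\le t_1\ \text{ and }\ d(C,C')\le\ell_0. \tag{15}$$

### Step 4: A second test

For $a\ne b$ and $z\in\mathcal Y$, let $n_{abz}(x,c,y)$ be the number of positions where $(x_i,c_i,y_i)=(a,b,z)$. Call a triple $(x,c,y)$ *$\eta$-matched* if the following hold:

- $d(x,c)\le t_1$.
- Every letter frequency of $c$ is within $\eta$ of $1/r$.
- There exists $\nu\in\mathcal M$ such that $|n_{abz}/t-\nu(a,b)W_b(z)|\le\eta$ for all $a\ne b$ and all $z$.

By the law of large numbers, $n_{abz}(X,C,Y)/t-\nu_n(a,b)W_b(z)\to0$ in probability. Changing $\ell_0=o(t)$ letters of $C$ changes these counts by $o(t)$. By Step 2 and (15), there is a sequence $\eta_n\to0$ such that

$$\mathbb P\big[w(X,C)\le t_1\text{ and }(X,C',Y)\text{ is not }\eta_n\text{-matched}\big]\to0.$$

Let $E_2$ be the set of pairs $(x,y)$ such that $(x,c,y)$ is $\eta_n$-matched for some $c\in\mathcal C$. Since $\psi(t_1)\to\Phi(-s/2)$, equations (13) and (14) give

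$$\liminf\mathbb P[(X,Y)\in E_1\cap E_2]\ge\Phi(-s/2)\,\liminf\mathbb P[w(X,C)\le t_1]>0. \tag{16}$$

We now show that $E_2$ is unlikely for the true channel. Fix a word $c$ with letter counts $n_b$, and an array $(n_{abz})$, that satisfy the matching conditions. Let $m=\sum n_{abz}\le t_1$. The probability that $(X,c,Y^\circ)$ has this array of counts is at most

$$r^{-n}\prod_{a\ne b,\,z}\frac{(n_bW_a(z))^{n_{abz}}}{n_{abz}!}.$$

This vanishes unless $n_{abz}=0$ whenever $W_a(z)=0$. In that case, using $j!\ge(j/e)^j$, the logarithm of the product is at most

$$m\log\frac{en}t-t\sum_{a\ne b,\,z\in S_a}\frac{n_{abz}}t\log\frac{n_{abz}/t}{(n_b/n)W_a(z)}.$$

By uniform continuity, the sum is within $o(1)$ of $\sum_{\mathcal A}\nu(a,b)\big(\log(r\nu(a,b))+D(W_b\|W_a)\big)$ for some $\nu\in\mathcal M$. It is therefore at least $\kappa-o(1)$, and the whole expression is at most

$$t_1\log\frac{en}t-\kappa t+o(\sqrt n)=\Lambda+\frac\gamma2\sqrt n+o(\sqrt n).$$

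There are polynomially many arrays, and $|\mathcal C|\le nN$. By (7),

$$\mathbb P[(X,Y^\circ)\in E_2]\le e^{-\frac\gamma2\sqrt n+o(\sqrt n)}\to0. \tag{17}$$

The set $\mathcal C$ is independent of $(X,Y,Y^\circ)$. We may thus apply (8) to $E_1\setminus E_2$ for each realization of $\mathcal C$, and then average. By (13) and (14), $\mathbb P[(X,Y)\in E_1]\to\Phi(-s/2)$. Using (12) and (17), we get

$$\delta\ge\mathbb P[(X,Y^\circ)\in E_1\setminus E_2]-\mathbb P[(X,Y)\in E_1\setminus E_2]=\delta+\mathbb P[(X,Y)\in E_1\cap E_2]+o(1).$$

This contradicts (16). ∎

## Appendix C. Proof of Theorem 3

Throughout this appendix, $n$ is large and $m=\lceil\log^2n\rceil$.

### The lower bound

Let $V_1,\ldots,V_N$ be the rows of an optimal channel, where $N=N(n,\epsilon)\le r^n$. Fix $\beta$ such that $\max\{\epsilon,\theta^{k+1}\}<\beta<1-\epsilon$. Put $\alpha=(\beta-\epsilon)/2$, and fix an integer $q\ge1$ with $\theta^q\le\alpha$. Define

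$$\mathcal G_j=\{x\in\mathcal X^n:V_j(S_x)\ge\beta\}.$$

Some mixture $\sum_c\pi_j(c)W_c$ is within $\epsilon$ of $V_j$, and $W_c(S_x)\le\theta^{d(x,c)}$. Hence $\pi_j$ gives mass at least $\alpha$ to the ball of radius $q$ around each $x\in\mathcal G_j$. At most $1/\alpha$ of these balls can be pairwise disjoint, so $\mathcal G_j$ is covered by at most $1/\alpha$ balls of radius $2q$. In particular, $|\mathcal G_j|=O(n^{2q})$. Since $N\le r^n$, at least half of all words belong to only $O(n^{2q})$ of the sets $\mathcal G_j$. Call these words *light*.

Let $\mathcal G'_j$ be the set of $x\in\mathcal G_j$ such that, for every $E\subset\mathcal Y^n$,

$$W_x(E)\ge1-n^{-2q-1}\quad\Longrightarrow\quad V_j(E)\ge\beta.$$

Suppose that a light word $x$ belongs to no $\mathcal G'_j$. For each $j$ with $x\in\mathcal G_j$, choose a set that violates this implication, and intersect all these sets with $S_x$. The resulting set $E$ satisfies $W_x(E)\ge1-O(1/n)$, and $V_j(E)<\beta$ for every $j$. Since $1-\beta>\epsilon$, no mixture of the $V_j$ is within $\epsilon$ of $W_x$, which is a contradiction. Therefore,

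$$\sum_j|\mathcal G'_j|\ge r^n/2. \tag{18}$$

Call $m$ words $x^1,\ldots,x^m$ a *sunflower* if there is a word $v$ such that the sets $I_l=\{i:x^l_i\ne v_i\}$ are pairwise disjoint and have more than $k$ elements each. We claim that $\mathcal G'_j$ contains no sunflower.

Suppose that it contains one. Let $f_l(y)$ be the indicator of the event that $y_i\in S_{x^l_i}$ for all $i\in I_l$, and define

$$E_l=\Big\{y:\ f_l(y)=1,\ \sum_{l'}f_{l'}(y)<\beta m\Big\}.$$

Under $W_{x^l}$, we have $f_l=1$, and the other $f_{l'}$ are independent with mean at most $\theta^{k+1}<\beta$. Hoeffding's inequality gives $W_{x^l}(E_l)\ge1-e^{-\Omega(m)}$, so $V_j(E_l)\ge\beta$ for every $l$. But each $y$ belongs to fewer than $\beta m$ of the sets $E_l$, so $\sum_lV_j(E_l)<\beta m$. This proves the claim.

We now use the counting argument of Erdős and Rado [20]. We show by induction on $\ell\le2q$ that a sunflower-free family of words at distance exactly $\ell$ from a word $v$ has at most $(rn)^k(2qrm)^\ell$ members. This is clear for $\ell\le k$.

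For $\ell>k$, take a maximal subfamily whose members differ from $v$ on pairwise disjoint sets. It has fewer than $m$ members, so these sets cover fewer than $2qm$ positions. Every member of the family differs from $v$ in one of these positions. Fixing the position and the letter splits the family into at most $2qrm$ parts. Each part lies at distance $\ell-1$ from a single word, and the induction hypothesis applies.

Since $\mathcal G'_j$ is covered by $O(1)$ balls of radius $2q$, we get $|\mathcal G'_j|=O(n^km^{2q})$. The lower bound now follows from (18).

### The upper bound

There is nothing to prove if $k=0$. Assume that $k\ge1$, so that $\theta>0$. Fix $a\ne b$ with $W_b(S_a)=\theta$. In order to include the case $\theta^k=1-\epsilon$, we perturb one row. Let $W'$ agree with $W$ except that

$$W'_b=(1-n^{-2})W_b+n^{-2}W_b(\,\cdot\mid S_a).$$

Then $\theta':=W'_b(S_a)=\theta+(1-\theta)n^{-2}$. For every word $c$, we have $W'_c\le(1+O(1/n))W_c$ and $\|W'_c-W_c\|_{TV}\le1/n\le\epsilon$.

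For each balanced $x$, split the positions where $x_i=a$ into $m$ groups of size $\Omega(n/m)$. We say that $x$ is *served* by a set $\mathcal C$ if, for each group $l$, some $c^l\in\mathcal C$ is obtained from $x$ by writing $b$ on a set $I_l$ of $k$ positions of that group.

Put each word in $\mathcal C$ independently with probability $m^{k+1}/n^k$. Each group offers $\Omega((n/m)^k)$ candidates, so a balanced word fails to be served with probability at most $me^{-\Omega(m)}$. Let $V$ have the rows $W'_c$ for $c\in\mathcal C$, and the rows $W_x$ for all $x$ that are unbalanced or not served. The expected number of rows is $O(r^nm^{k+1}/n^k)$. Fix an outcome with at most this many rows.

Let $x$ be served, and put $F=\frac1m\sum_lW'_{c^l}$. For $y\in S_x$, we have $F(y)=W'_x(y)R(y)$, where

$$R(y)=\frac1m\sum_{l=1}^m\prod_{i\in I_l}\frac{W'_b(y_i)}{W_a(y_i)}.$$

Under $W'_x$, the variable $R$ is an average of $m$ independent, uniformly bounded variables of mean $\theta'^k$. In particular, $F(S_x)=\theta'^k$.

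If $y\in S_x$ and $F(y)>W_x(y)$, then $R(y)>1-O(1/n)$. Since $\theta'^k$ is bounded away from $1$, Hoeffding's inequality shows that these $y$ have mass $e^{-\Omega(m)}$ under $W'_x$. The same holds under $F$, because $R$ is bounded. Therefore,

$$1-\|F-W_x\|_{TV}=\sum_y\min\{F(y),W_x(y)\}\ge\theta'^k-e^{-\Omega(m)}\ge\theta^k\ge1-\epsilon.$$

We conclude that $d^{(i)}(V,W^{\otimes n})\le\epsilon$. ∎
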